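\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{assmp}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{Mean-variance portfolio selection with jumps and cone constraints over long horizons: Rate locking, vertex crossings and an averaging principle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how the slope $S_T$ of the mean-variance efficient frontier grows with the horizon $T$ when prices jump and portfolios lie in a closed convex cone. The coefficients are bounded, the diffusion is nondegenerate, and the jumps have a moment of order greater than two.

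For markets modulated by an independent, irreducible, finite Markov chain, we determine the decay rates of both halves of the coupled Riccati equation. Each half has an explicit interval attached to it, and the two rates form a nearest pair of points of these intervals. If the L\'evy measures charge no hyperplane missing the origin, the expected number of times the efficient wealth crosses the vertex grows linearly exactly when the interiors of the intervals meet.

We then allow a general factor obeying an exponential law of large numbers, with a positive premium available with positive frequency. The factor may be non-Markovian and correlated with prices. The slope grows exponentially if, with positive frequency, some permitted portfolio has a negative premium, or a positive premium and bounded upward jumps. Otherwise, under a domination condition that is automatic for finite chains, $\int_1^{1+S_T^2}\mathrm{d}u/(u\bar\gamma(u))\sim T$, where $\bar\gamma$ is the averaged value of a static concave program. This rests on an exact solution of the problem on an intrinsic random clock.
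\end{abstract}

\section{Introduction.}

The mean-variance (MV) model of Markowitz \cite{Ma} was made dynamic by Li and Ng \cite{LN} in discrete time and by Zhou and Li \cite{ZL} in continuous time. Regime switching was added by Zhou and Yin \cite{ZY}, and jumps by Lim \cite{Lim}. With a deterministic interest rate the efficient frontier is a half-line, whose slope $S_T$ is the best Sharpe ratio over the horizon $T$. For constant coefficients and no constraints, $\log(1+S_T^2)$ is $T$ times the squared instantaneous Sharpe ratio.

A ban on short sales leaves this picture intact as long as prices are continuous. Li, Zhou and Lim \cite{LZL} and Hu and Zhou \cite{HZ} solved that problem by two separate Riccati equations, one for each side of the vertex of the value function. The efficient wealth stays below the vertex, so only one of the equations matters.

Jumps change the structure. Czichowsky and Schweizer \cite{CS} described the solution in semimartingale markets by two coupled opportunity processes, and observed that the wealth can change sides. They also announced an analysis of the L\'evy case. Shi and Xu \cite{SX} derived and solved the coupled ordinary differential equation (ODE) for jump-diffusions, correcting earlier papers that had overlooked the crossings. Random coefficients are treated by Hu, Shi and Xu \cite{HSX}, and regime switching with price shocks by Shi and Xu \cite{SX2}. These works express the frontier through a nonlinear system on a fixed horizon. They leave open how much the coupling changes the frontier, and whether crossing is a rare event or a lasting feature of efficient trading. We answer both questions for long horizons.

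We work with bounded coefficients, a nondegenerate diffusion, jumps with a moment of order greater than two, and any closed convex cone. There are three results.
\begin{itemize}
\item Suppose that the coefficients are constant, or are modulated by an independent irreducible finite chain. To each side of the vertex we attach an interval, which runs from the decay rate when crossing is forbidden to the decay rate when crossing is free. The true rates are as close to each other as these intervals allow, so they \emph{lock} whenever the intervals meet. When the interiors meet, the feedback converges to a stationary one. If the L\'evy measures charge no hyperplane missing the origin, this is also exactly the case in which crossings occur at a positive rate (Theorem \ref{lock}).
\item For arbitrary predictable coefficients under which no permitted portfolio has a negative premium, we solve the MV problem explicitly on an intrinsic random horizon, whenever that horizon is bounded (Theorem \ref{clock}).
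\item For a factor obeying an exponential law of large numbers, we give a criterion for exponential growth of $S_T$. Under a domination condition the criterion is also necessary, and when it fails the horizon needed to reach a given Sharpe ratio is asymptotically an explicit integral (Theorem \ref{average}). In the exponential phase of this general model we do not identify the rate.
\end{itemize}

The last result differs in kind from those of \cite{CS,HSX}, where the frontier depends on the whole dynamics of the factor through a backward stochastic equation. In our formula only the invariant law of the factor remains. Its speed and its correlation with prices do not appear.

Several ideas come from elsewhere. The local rate with free crossing is the local squared monotone Sharpe ratio of \v{C}ern\'y, Ruf and Schweizer \cite{CRS}, here taken over a cone. The jump threshold for crossing appears in Li, Liang and Pang \cite{LLP}. Solving an equation of Hamilton--Jacobi--Bellman type forward along each path is the device behind the time-monotone criteria of Musiela and Zariphopoulou \cite{MZ}. For continuous prices, Theorem \ref{clock} reflects the known simplification caused by a deterministic terminal mean-variance tradeoff; see \cite{PRS}. Section \ref{sec:proof} uses standard tools of nonlinear Perron--Frobenius theory; see \cite{GG}. The difficulty there is that the investor can switch the coupling off, so a positive eigenvector need not exist.

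Section \ref{sec:pf} sets up the market. Section \ref{sec:riccati} introduces the local rates and states the locking theorem. Section \ref{sec:random} treats general random coefficients. Section \ref{sec:proof} proves the locking theorem, and Section \ref{sec:examples} contains examples.

\section{Problem formulation.}\label{sec:pf}

We work on a filtered probability space satisfying the usual conditions, and write $x^\pm=\max\{\pm x,0\}$. The letters $c,C$ denote positive constants, independent of the horizon, which may change from line to line.

There is a money account with zero interest rate, and there are $m$ risky assets with cumulative returns
\[
\mathrm{d}R_t=\mu(\xi_t)\dd t+\sigma(\xi_t)\dd W_t+\int_{\R^m}y\,\big[N(\mathrm{d}t,\mathrm{d}y)-\nu(\xi_t,\mathrm{d}y)\dd t\big].
\]
Here $W$ is a Brownian motion and $N$ is the jump measure of $R$, with compensator $\nu(\xi_t,\mathrm{d}y)\dd t$. The factor $\xi$ is a predictable process with values in a measurable space $E$, and $\mu,\sigma,\nu$ are measurable on $E$. All predictable coefficients can be written in this way, by taking $\xi_t=(t,\omega)$. Put
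\[
\Sigma(\theta)=\sigma(\theta)\sigma(\theta)^\top+\int yy^\top\nu(\theta,\mathrm{d}y),\qquad\theta\in E.
\]
The following assumption is in force throughout.

\begin{assmp}\label{A1}
There are constants $\delta>0$ and $k>2$ such that $\sigma(\theta)\sigma(\theta)^\top\geq\delta\mathbf{1}_m$ for all $\theta$, where $\mathbf 1_m$ is the identity matrix, and
\[
\sup_{\theta\in E}\Big(|\mu(\theta)|+|\sigma(\theta)|+\int(|y|^2+|y|^k)\,\nu(\theta,\mathrm{d}y)\Big)<\infty.
\]
\end{assmp}

Unlike \cite{SX}, we allow unbounded jumps and infinite activity. On the other hand, we require $\sigma\sigma^\top$, and not only $\Sigma$, to be nondegenerate.

Fix a closed convex cone $K\subseteq\R^m$. The no-shorting constraint is $K=\R^m_+$. In state $\theta$, a vector $v\in K$ is called \emph{winning} if $\mu(\theta)^\top v>0$, \emph{losing} if $\mu(\theta)^\top v<0$, and \emph{capped} if $y\mapsto v^\top y$ is bounded above $\nu(\theta,\cdot)$-a.e.

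Let $\mathcal U_T$ be the set of predictable $K$-valued processes $\pi$ with $\E\int_0^T|\pi_t|^2\dd t<\infty$. The wealth is $X=x+G^\pi$, where $G^\pi_t=\int_0^t\pi_s^\top\dd R_s$. For $z>x$, the MV problem is
\begin{equation}\label{mv}
\text{minimize }\operatorname{Var}(X_T)\quad\text{subject to }\E[X_T]=z,\ \pi\in\mathcal U_T.
\end{equation}
Since $\mathcal U_T$ is a cone, its value is $(z-x)^2/S_T^2$, where
\[
S_T=\sup_{\pi\in\mathcal U_T}\frac{(\E G_T^\pi)^+}{\sqrt{\operatorname{Var}(G_T^\pi)}}\qquad(0/0=0).
\]
The slope $S_T$ is nondecreasing in $T$.

Write $Y=G^\pi-1$. For $G\neq0$ we have $\inf_{a\geq0}\E(aG-1)^2=1-((\E G)^+)^2/\E G^2$. Hence
\begin{equation}\label{lq}
p_T:=\inf_{\pi\in\mathcal U_T}\E[Y_T^2]=\frac1{1+S_T^2}.
\end{equation}
Suppose that $p_T<1$ and that $Y^*$ attains this infimum. The same scaling gives $\E Y_T^*=-p_T$, so an efficient wealth process for \eqref{mv} is
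\[
X^*=d^*+(d^*-x)Y^*,\qquad d^*=\frac{z-xp_T}{1-p_T}.
\]
Thus the crossings of the vertex $d^*$ by $X^*$ are the sign changes of $Y^*$.

\section{The coupled Riccati equation over long horizons.}\label{sec:riccati}

For $\theta\in E$, $v\in\R^m$ and $r\in[0,\infty)$, define
\begin{align*}
B_\pm(\theta,v)&=\int\big[(1\pm v^\top y)^-\big]^2\nu(\theta,\mathrm{d}y),\\
h_\pm(\theta,v,r)&=\mp2\mu(\theta)^\top v-v^\top\Sigma(\theta)v-(r-1)B_\pm(\theta,v),\\
\gamma_\pm(\theta,r)&=\sup_{v\in K}h_\pm(\theta,v,r).
\end{align*}
The subscript is the sign of $Y$. The term $B_\pm$ measures the overshoot across the vertex, and $r$ is its relative price. The Hamiltonians of \cite{SX} are $H^*_\pm=-P_\pm\gamma_\pm(\theta,P_\mp/P_\pm)$.

\begin{lemma}\label{local}
The following hold for both signs.
\begin{enumerate}
\item[(i)] The supremum is attained at a unique point $v_\pm(\theta,r)$, which is measurable in $\theta$ and continuous in $r$. Moreover,
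\[
\delta|v_\pm|^2\leq\gamma_\pm\leq\mp2\mu^\top v_\pm\leq C.
\]
\item[(ii)] The function $\gamma_\pm$ is $C^1$ in $r$, with $\partial_r\gamma_\pm=-B_\pm(\theta,v_\pm)\in[-C,0]$. The function $r\gamma_\pm(\theta,r)$ is nondecreasing in $r$.
\item[(iii)] As $r\to\infty$, $v_\pm$ and $\gamma_\pm$ converge to the maximizer and the maximum of $h_\pm(\theta,\cdot,1)$ on $\{v\in K:B_\pm(\theta,v)=0\}$. We denote the limits by $v_\pm(\theta,\infty)$ and $\gamma_\pm(\theta,\infty)$.
\item[(iv)] For each $\theta$, the number $B_\pm(\theta,v_\pm(\theta,r))$ is positive either for all $r\in[0,\infty)$ or for none.
\end{enumerate}
\end{lemma}

\begin{proof}
We omit $\theta$ and the subscripts. Write $h=\mp2\mu^\top v-A(v)-rB(v)$, where
\[
A(v)=|\sigma^\top v|^2+\int\Big(\big[(1\pm v^\top y)^+\big]^2-1\mp2v^\top y\Big)\nu(\mathrm{d}y).
\]
Both $A(v)-\delta|v|^2$ and $B(v)$ are convex, nonnegative and $C^1$, and they vanish at $0$. So $h$ is strongly concave and has a unique maximizer $v(r)$. Comparison with $v=0$ gives the inequalities in (i). Continuity and measurability follow from uniqueness and boundedness.

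The derivative in (ii) is given by the envelope theorem. For $a\geq1$ we have $A(v/a)\leq A(v)/a$ and $B(v/a)\leq B(v)/a^2$. Hence $h(v/a,ar)\geq h(v,r)/a$, which completes (ii).

Since $\gamma\geq0$, we have $rB(v(r))\leq C$. Every limit point $v$ of $v(r)$ as $r\to\infty$ therefore satisfies $B(v)=0$ and $h(v,1)\geq\lim\gamma(r)$. Conversely, $h(w,1)=h(w,r)\leq\gamma(r)$ for all $w\in K$ with $B(w)=0$. The set of such $w$ is convex, so the maximizer on it is unique. This proves (iii).

If $B(v(r_0))=0$, then $\nabla B(v(r_0))=0$, because $B\geq0$. The gradient of $h(\cdot,r)$ at $v(r_0)$ is then independent of $r$. By concavity, $v(r)=v(r_0)$ for all $r$, and (iv) follows.
\end{proof}

Taking small multiples of a vector shows that $\gamma_-(\theta,1)>0$ if and only if there is a winning vector. Likewise, $\gamma_+(\theta,1)>0$ if and only if there is a losing vector, and $\gamma_-(\theta,\infty)>0$ if and only if there is a capped winning vector.

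The next lemma is the verification argument of \cite{CS,SX}, in the form that we need.

\begin{lemma}\label{verify}
Let $P_\pm$ be adapted c\`adl\`ag processes of finite variation on $[0,T]$, bounded above and below by positive constants, and having no jump in common with $R$. Suppose that $P_{\pm,t}-\int_0^ta_{\pm,s}\dd s$ are martingales for some bounded predictable processes $a_\pm$. Put
\[
r_{\pm,t}=P_{\mp,t-}/P_{\pm,t-},\qquad U_t(x)=P_{+,t}(x^+)^2+P_{-,t}(x^-)^2.
\]
If $a_\pm\geq P_\pm\gamma_\pm(\xi,r_\pm)$ a.e., then $U_t(Y_t)$ is a submartingale for every $\pi\in\mathcal U_T$. If equality holds for both signs, then $U_t(Y_t)$ is a martingale exactly under the admissible feedback
\begin{equation}\label{feedback}
\pi_t=v_+(\xi_t,r_{+,t})Y_{t-}^++v_-(\xi_t,r_{-,t})Y_{t-}^-.
\end{equation}
\end{lemma}

\begin{proof}
The functions $(x^\pm)^2$ have Lipschitz derivatives, so It\^o's formula applies to them \cite[Chapter IV, Theorem 71]{Pr}. By the occupation time formula and the nondegeneracy of $\sigma$, we have $\pi=0$ a.e.\ on $\{Y_{t-}=0\}$. On $\{\pm Y_{t-}>0\}$, the drift of $U_t(Y_t)$ is
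\[
Y_{t-}^2\Big[a_{\pm,t}-P_{\pm,t-}\,h_\pm\big(\xi_t,\pi_t/|Y_{t-}|,r_{\pm,t}\big)\Big].
\]
It is bounded in absolute value by a multiple of $Y_{t-}^2+|\pi_t|^2$, and $\sup_{t\leq T}Y_t^2$ is integrable. The local martingale part is therefore a martingale. Both claims now follow from Lemma \ref{local}(i). The feedback is uniformly Lipschitz in $Y$, so it defines a unique square-integrable state process.
\end{proof}

The choice $P_{\pm,t}=e^{-C(T-t)}$ gives the general bound
\begin{equation}\label{crude}
1+S_T^2\leq e^{CT}.
\end{equation}

\subsection{Locking of the two rates: A heuristic derivation.}

Let the coefficients be constant, and let $s$ denote the time to maturity. The coupled ODE reads $\dot P_\pm=-\gamma_\pm(P_\mp/P_\pm)P_\pm$. The ratio $r=P_+/P_-$ satisfies
\[
\frac{\mathrm{d}}{\mathrm{d}s}\log r=\gamma_-(r)-\gamma_+(1/r).
\]
If $P_-$ decays faster than $P_+$, then $r$ grows. Upward crossings become more expensive, which slows the decay of $P_-$. Downward crossings become cheaper, which speeds up the decay of $P_+$. This should continue until the two rates agree, or until both have reached the ends of their ranges. We prove that this is so even under regime switching, where there is no scalar equation for the ratio.

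\subsection{Decay rates and vertex crossings.}

\begin{assmp}\label{A2}
We have $E=\{1,\ldots,\ell\}$ and $\xi_t=\alpha_{t-}$, where $\alpha$ is an irreducible Markov chain with generator $Q=(q_{ij})$ and a fixed initial state. In regime $i$, the increments of $R$ are those of a L\'evy process with coefficients $\mu(i),\sigma(i),\nu(i,\cdot)$. The chain and these L\'evy processes are mutually independent, and each keeps its Markov or L\'evy property in the given filtration.
\end{assmp}

Constant coefficients are the case $\ell=1$. The Riccati system is
\begin{equation}\label{ode}
\dot P^i_\pm=\mathcal H^i_\pm(P):=-\gamma_\pm(i,r^i_\pm)P^i_\pm+\sum_jq_{ij}P^j_\pm,\qquad r^i_\pm=\frac{P^i_\mp}{P^i_\pm},\qquad P^i_\pm(0)=1.
\end{equation}
The field $\mathcal H$ is $C^1$ on $(0,\infty)^{2\ell}$. Since $0\leq\gamma_\pm\leq C$, every positive solution satisfies, componentwise,
\begin{equation}\label{fk}
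e^{-Cu}e^{uQ}P_\pm(s)\leq P_\pm(s+u)\leq e^{uQ}P_\pm(s),\qquad u\geq0.
\end{equation}
Hence there is a unique global positive solution for each positive initial value. Apply Lemma \ref{verify} to $P_{\pm,t}=P_\pm^{\alpha_t}(T-t)$. It shows that $p_T=P_-^{\alpha_0}(T)$, and that \eqref{feedback} is the unique optimal control for \eqref{lq}. Let $\mathcal N_T$ be the number of sign changes of its state on $[0,T]$.

For $g\in\R^\ell$, let $\Lambda(g)$ be the eigenvalue of $\diag(g)-Q$ that has a positive eigenvector. By the Perron--Frobenius theorem, it is continuous and strictly increasing in each coordinate. Define
\[
I_\pm=\big[\Lambda(\gamma_\pm(\cdot,\infty)),\ \Lambda(\gamma_\pm(\cdot,0))\big].
\]
By Lemma \ref{local}, $I_\pm$ has nonempty interior if and only if $B_\pm(i,v_\pm(i,1))>0$ for some $i$.

\begin{thm}\label{lock}
Let Assumptions \ref{A1} and \ref{A2} hold.
\begin{enumerate}
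\item[(a)] The limits $\lambda_\pm=-\lim_{s\to\infty}s^{-1}\log P^i_\pm(s)$ exist and do not depend on $i$. They satisfy
\[
\lambda_+\in I_+,\qquad\lambda_-\in I_-,\qquad|\lambda_+-\lambda_-|=\operatorname{dist}(I_+,I_-).
\]
In particular, $T^{-1}\log(1+S_T^2)\to\lambda_-$.
\item[(b)] Suppose that the interiors of $I_+$ and $I_-$ meet. Then $\lambda=\lambda_+=\lambda_-$ is the only number for which $\mathcal H(P)=-\lambda P$ has a solution in $(0,\infty)^{2\ell}$. The vector $e^{\lambda s}P(s)$ converges exponentially fast to such a solution, and the feedback vectors $v_\pm(i,r^i_\pm(s))$ converge.
\item[(c)] Suppose that $\nu(i,\{y:v^\top y=1\})=0$ for all $i$ and all $v\in\R^m$. Then $\lim_{T\to\infty}\E[\mathcal N_T]/T$ exists. It is positive if and only if the interiors of $I_+$ and $I_-$ meet.
\end{enumerate}
\end{thm}

If the interiors do not meet, the two intervals have only one nearest pair of points. So (a) and (b) together determine the rates in every case. The proof occupies Section \ref{sec:proof}.

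\section{Efficient frontier with random coefficients.}\label{sec:random}

We now drop Assumption \ref{A2}. The factor may be correlated with $W$, and it may jump together with the prices.

We shall use one moment estimate. Let $\mathrm{d}Y_t=Y_{t-}w_t^\top\dd R_t$ with $w$ predictable and bounded, and let $j\in\{2,k\}$. Then, with $C$ depending only on the bound for $w$ and on Assumption \ref{A1},
\begin{equation}\label{moment}
|Y_t|^j\exp\Big(-\int_0^t\big(j\,\mu(\xi_s)^\top w_s+C|w_s|^2\big)\dd s\Big)\quad\text{is a supermartingale.}
\end{equation}
Indeed, It\^o's formula and the inequality $|1+x|^j-1-jx\leq C(x^2+|x|^j)$ show that it is a nonnegative local supermartingale.

\subsection{Solution on an intrinsic clock.}

For $r>1$, solve the following scalar ODE forward along each path, and define a stopping time:
\begin{equation}\label{rho}
\dot\rho_t=-\rho_t\,\gamma_-(\xi_t,\rho_t),\quad\rho_0=r,\qquad\tau_r=\inf\{t:\rho_t=1\}.
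\end{equation}
By Lemma \ref{local}, the solution is unique and adapted, and $re^{-Ct}\leq\rho_t\leq r$. Let $Y^r$ be the state process, started at $-1$, of the feedback
\begin{equation}\label{pir}
\pi^r_t=v_-(\xi_t,\rho_t)\,(Y^r_{t-})^-\,\mathbf 1_{\{t\leq\tau_r\}}.
\end{equation}

\begin{thm}\label{clock}
Let Assumption \ref{A1} hold, and suppose that $\mathrm{d}t\otimes\mathrm{d}\PP$-a.e.\ the state $\xi_t$ has no losing vector. Put $U_t(x)=(x^+)^2+(x^-)^2/\rho_t$. For every $T$ and every stopping time $\tau\leq\tau_r\wedge T$,
\begin{equation}\label{forward}
\min_{\pi\in\mathcal U_T}\E[U_\tau(Y_\tau)]=\E[U_\tau(Y^r_\tau)]=1/r.
\end{equation}
If $\tau_r$ is bounded, then the efficient frontier for the horizon $\tau_r$ has slope exactly $\sqrt{r-1}$, and the positive multiples of $\pi^r$ are efficient.
\end{thm}

\begin{proof}
Without losing vectors, $\gamma_+=0$ and $v_+=0$. Lemma \ref{verify} therefore applies, with equality, to $P_+=1$ and $P_-=1/\rho$. Optional sampling gives \eqref{forward}. Since $U_{\tau_r}(x)=x^2$, the last claim follows as in \eqref{lq}.
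\end{proof}

If $\gamma_-(\cdot,1)\geq c>0$, then $\dot\rho\leq-c$ before $\tau_r$ by Lemma \ref{local}(ii), so $\tau_r$ is bounded. Note that $\pi^r$ uses only the observed path of the coefficients and needs no model of their future.

\subsection{The frontier at a deterministic horizon.}

\begin{assmp}\label{A3}
There is a probability measure $\varpi$ on $E$ with the following properties.
\begin{enumerate}
\item[(i)] For each $\varpi$-null set, $\xi$ a.s.\ spends zero time in it.
\item[(ii)] For each $\eta>0$ there is $c>0$ such that, for all $n$ and all measurable $F_0,\ldots,F_{n-1}:E\to[0,1]$,
\[
\PP\bigg(\Big|\sum_{j=0}^{n-1}\int_j^{j+1}\big(F_j(\xi_t)-\varpi(F_j)\big)\dd t\Big|\geq\eta n\bigg)\leq c^{-1}e^{-cn}.
\]
Here $\varpi(F)=\int F\dd\varpi$.
\item[(iii)] The states having a winning vector form a set of positive $\varpi$-measure.
\end{enumerate}
\end{assmp}

\begin{remark}
Conditions (i) and (ii) hold for a stationary Markov factor whose unit-time skeleton is irreducible, aperiodic and geometrically ergodic, such as an Ornstein--Uhlenbeck process. To see (ii), put $Z_u=\sum_{j<n}(F_j(\xi_{j+u})-\varpi(F_j))$. By Dedecker and Gou\"ezel \cite{DG}, there is $M$, depending only on the chain, such that $\PP(|Z_u|>x)\leq2e^{-x^2/(Mn)}$. Hence $\E\exp(Z_u^2/(2Mn))\leq3$. By Jensen's inequality the same bound holds for $\int_0^1Z_u\dd u$, and (ii) follows.

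The two conditions also hold under Assumption \ref{A2}, since the law of the chain is dominated by a multiple of its stationary law. They hold as well for deterministic coefficients of period one.
\end{remark}

For $r\geq1$, put
\[
\bar\gamma(r)=\int_E\gamma_-(\theta,r)\,\varpi(\mathrm{d}\theta),\qquad D(r)=\int_1^r\frac{\mathrm{d}u}{u\,\bar\gamma(u)}.
\]
By Lemma \ref{local} and Assumption \ref{A3}(iii), $0<\bar\gamma(1)/r\leq\bar\gamma(r)\leq C$. So $D$ is a Lipschitz increasing bijection from $[1,\infty)$ onto $[0,\infty)$. Its inverse $\Psi$ solves $\Psi'=\Psi\bar\gamma(\Psi)$ with $\Psi(0)=1$.

\begin{thm}\label{average}
Let Assumptions \ref{A1} and \ref{A3} hold. Let $E_0$ be the set of states having a losing vector or a capped winning vector.
\begin{enumerate}
\item[(a)] If $\varpi(E_0)>0$, then $e^{cT}\leq1+S_T^2\leq e^{CT}$ for all large $T$.
\item[(b)] Suppose that $\varpi(E_0)=0$ and that, for some constant $L$,
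\begin{equation}\label{dom}
\gamma_-(\theta,r)\leq L\bar\gamma(r)\quad\text{for $\varpi$-a.e.\ $\theta$ and all $r\geq1$.}
\end{equation}
Then $\log(1+S_T^2)=o(T)$, and
\begin{equation}\label{main}
\lim_{T\to\infty}\frac1T\int_1^{1+S_T^2}\frac{\mathrm{d}u}{u\,\bar\gamma(u)}=1.
\end{equation}
\end{enumerate}
\end{thm}

Condition \eqref{dom} is automatic when $E$ is finite. No regularity of the tails of $\nu$ is required.

\begin{proof}[Proof of (a)]
The upper bound is \eqref{crude}. By monotonicity, it suffices to prove the lower bound for integer horizons $n$.

Suppose first that the states with a losing vector have positive measure. Put
\[
u_\pm=v_\pm(\cdot,1),\qquad g_\pm=\mp\mu^\top u_\pm\geq0,\qquad b=\tfrac12\min\{\varpi(g_+),\varpi(g_-)\}>0.
\]
For $\varepsilon\in(0,1)$, use the feedback $\pi_t=\varepsilon u_+(\xi_t)Y_{t-}^++\varepsilon u_-(\xi_t)Y_{t-}^-$. If $Y$ reaches zero, it stays there. Let $A_n=\int_0^ng_{\sgn Y_t}(\xi_t)\dd t$, with $g_0=0$. By \eqref{moment} and H\"older's inequality,
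\begin{equation}\label{split}
\E[Y_n^2]\leq e^{(C\varepsilon^2-2\varepsilon b)n}+e^{C\varepsilon^2n}\,\PP(A_n<bn,\ Y_n\neq0)^{1-2/k}.
\end{equation}
We show that the probability decays exponentially, at a rate independent of small $\varepsilon$.

A sign change requires a jump of $R$ of size at least $c/\varepsilon$, and such jumps have intensity at most $C\varepsilon^2$. Their number $M_n$ up to time $n$ therefore satisfies $\E e^{M_n}\leq e^{C\varepsilon^2n}$. For fixed $\kappa\in(0,\frac12)$ and all small $\varepsilon$, this gives $\PP(M_n>\kappa n)\leq e^{-\kappa n/2}$.

On $\{M_n\leq\kappa n,\ Y_n\neq0\}$, the sequence $(\sgn Y_j)_{j<n}$ is one of at most $\sum_{j\leq\kappa n}\binom nj\leq e^{H(\kappa)n}$ deterministic sequences, where $H$ is the binary entropy. On the same event,
\[
\Big|A_n-\sum_{j<n}\int_j^{j+1}g_{\sgn Y_j}(\xi_t)\dd t\Big|\leq C\kappa n.
\]
For each deterministic sign sequence, Assumption \ref{A3} shows that the corresponding sum is below $3bn/2$ with probability at most $c_0^{-1}e^{-c_0n}$. The constant $c_0$ does not depend on the sequence, on $\kappa$ or on $\varepsilon$. Choose $\kappa$ with $C\kappa\leq b/2$ and $H(\kappa)\leq c_0/2$. A union bound gives
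\[
\PP(A_n<bn,\ Y_n\neq0)\leq e^{-\kappa n/2}+c_0^{-1}e^{-c_0n/2}.
\]
For small $\varepsilon$, both terms in \eqref{split} now decay exponentially.

Suppose next that the states with a capped winning vector have positive measure. Take $u_-=v_-(\cdot,\infty)$, $u_+=0$, $g_-=\mu^\top u_-$ and $b=\varpi(g_-)/2>0$. Since $u_-^\top y\leq1$ a.e.\ and $\varepsilon<1$, the process $Y$ stays negative. Then \eqref{split} holds again, and Assumption \ref{A3} bounds the probability directly.
\end{proof}

\begin{proof}[Proof of (b)]
By Assumption \ref{A3}(i), Theorem \ref{clock} applies and \eqref{dom} holds a.e.\ along $\xi$. Since $\gamma_-(\cdot,\infty)=0$ $\varpi$-a.e., we have $\bar\gamma(r)\to0$. Hence
\begin{equation}\label{subexp}
\log\Psi(s)=o(s)\quad\text{as }s\to\infty.
\end{equation}

\emph{Step 1: comparison of the two horizons.} We claim that, for all $r>1$ and $T>0$,
\begin{equation}\label{sandwich}
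\frac1r-\Psi(LT)\,r^C\,\PP(\tau_r\leq T)^{1-2/k}\ \leq\ p_T\ \leq\ \frac1r+r^C\,\PP(\tau_r>T)^{1-2/k},
\end{equation}
with $C$ independent of $r$ and $T$.

Put $\tau=\tau_r\wedge T$, $Z=Y^r_\tau$ and $A=\{\tau_r\leq T\}$. The process $Y^r$ has the form required in \eqref{moment}, with $\mu^\top w\leq0$ and
\[
\delta\int_0^\tau|w_t|^2\dd t\leq\int_0^\tau\gamma_-(\xi_t,\rho_t)\dd t\leq\log r.
\]
Therefore $\E|Z|^k\leq r^C$. On $A$ we have $Z^2=U_\tau(Z)$, so \eqref{forward} yields
\[
p_T\leq\E[Z^2]\leq1/r+\E[Z^2\mathbf 1_{A^c}].
\]
H\"older's inequality gives the upper bound in \eqref{sandwich}.

For the lower bound, take any $\pi\in\mathcal U_T$, with state $Y$. By \eqref{dom}, Lemma \ref{verify} applies to $P_+=1$ and $P_{-,t}=1/\Psi(L(T-t))$. With $\psi=\Psi(LT)$, it gives
\[
\E[Y_T^2\mid\mathcal F_\tau]\geq(Y_\tau^+)^2+(Y_\tau^-)^2/\psi.
\]
For all real $x$ and $x_0$,
\[
(x^+)^2+(x^-)^2/\psi\geq x_0^2+2x_0(x-x_0)-\psi x_0^2.
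\]
For $x_0\geq0$ this follows from $2x_0x\leq x_0^2+(x^+)^2$. For $x_0<0$ it follows from $2x_0x\leq\psi x_0^2+(x^-)^2/\psi$.

On $A$ we have $U_\tau(x)=x^2$, and we apply this inequality with $x=Y_\tau$ and $x_0=Z$. On $A^c$ we have $\tau=T$ and $Y_T^2\geq U_\tau(Y_\tau)$, and we use the convexity of $U_\tau$. Together these give
\[
\E[Y_T^2]\geq\E[U_\tau(Z)]+\E\big[U_\tau'(Z)(Y_\tau-Z)\big]-\psi\,\E[Z^2\mathbf 1_A].
\]
The first term equals $1/r$. The second is nonnegative, because $\pi^r$ minimizes \eqref{forward} over the convex set $\mathcal U_T$. H\"older's inequality applied to the third term completes the proof of \eqref{sandwich}.

\emph{Step 2: concentration of the clock.} Fix $\eta\in(0,1)$. For an integer $n$, let $r=\Psi(an)$, where $a=1-\eta$ or $a=1+\eta$. By \eqref{subexp}, $\log r=o(n)$. Put
\[
f(\theta,u)=\frac{\gamma_-(\theta,u)}{\bar\gamma(u)},\qquad\tilde\rho_t=\rho_{t\wedge\tau_r},\qquad J=\int_0^nf(\xi_t,\tilde\rho_t)\dd t.
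\]
Before $\tau_r$ we have $\frac{\mathrm{d}}{\mathrm{d}t}D(\rho_t)=-f(\xi_t,\rho_t)$. Consequently,
\begin{equation}\label{event}
\{\tau_r\leq n\}=\{J\geq an\}.
\end{equation}
We claim that $\PP(|J-n|\geq\eta n)\leq e^{-cn}$ for large $n$. Assumption \ref{A3} cannot be applied directly, since $\tilde\rho$ is random. However, $\tilde\rho$ is monotone and moves slowly, so it has few possible discretizations.

Outside a $\varpi$-null set we have $0\leq f\leq L$, and $\varpi(f(\cdot,u))=1$ for all $u\geq1$. By Lemma \ref{local}(ii), passing from $u$ to $u'\geq u$ multiplies each of $\gamma_-(\theta,\cdot)$ and $\bar\gamma$ by a factor in $[u/u',1]$. Hence
\[
|f(\theta,u')-f(\theta,u)|\leq L|\log u'-\log u|.
\]
Let $\varepsilon=\eta/(4L)$ and $l_j=\lfloor\varepsilon^{-1}\log\tilde\rho_j\rfloor$. For $t\in[j,j+1]$,
\[
|\log\tilde\rho_t-\varepsilon l_j|\leq\varepsilon+\log\tilde\rho_j-\log\tilde\rho_{j+1}.
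\]
Summing over $j$, we obtain, for large $n$,
\[
\Big|J-\sum_{j<n}\int_j^{j+1}f(\xi_t,e^{\varepsilon l_j})\dd t\Big|\leq L(\varepsilon n+\log r)\leq\frac{\eta n}2.
\]
The sequence $(l_j)_{j<n}$ is nonincreasing, with values in $\{0,\ldots,l_0\}$, and $l_0=o(n)$ is deterministic. There are at most $\binom{n+l_0}{l_0}=e^{o(n)}$ such sequences. For each fixed one, the sum differs from $n$ by at least $\eta n/2$ with probability at most $c^{-1}e^{-cn}$, by Assumption \ref{A3}. A union bound proves the claim.

\emph{Step 3: conclusion.} Both $r$ and $\Psi(Ln)$ are $e^{o(n)}$. For $a=1-\eta$, Step 2, \eqref{event} and \eqref{sandwich} give $p_n\leq1/r+e^{-cn}$ for large $n$. For $a=1+\eta$, they give $p_n\geq1/r-e^{-cn}$. Since $r^2e^{-cn}\to0$, it follows that
\[
\Psi((1-\eta)n)-o(1)\leq1+S_n^2\leq\Psi((1+\eta)n)+o(1).
\]
Apply the increasing Lipschitz function $D$, and let first $n\to\infty$ and then $\eta\to0$. This proves \eqref{main} along the integers, and monotonicity of $S_T$ extends it to all horizons. Finally, \eqref{subexp} gives $\log(1+S_T^2)=o(T)$.
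\end{proof}

\begin{remark}
The upper bound in \eqref{sandwich} comes from the explicit portfolio \eqref{pir}. Under the hypotheses of (b), with $r=\Psi((1-\eta)n)$, this portfolio has squared Sharpe ratio at least $r-1-o(1)$ at time $n$. For large $n$ it therefore does at least as well as the efficient portfolio for the horizon $(1-2\eta)n$, for any $\eta\in(0,\frac12)$. In this sense, hedging against changes in the factor saves only a vanishing fraction of the horizon.
\end{remark}

\section{Proof of Theorem \ref{lock}.}\label{sec:proof}

All entries of $e^Q$ are positive. So \eqref{fk} gives
\begin{equation}\label{harnack}
\max_iP^i_\pm(s)\leq C\min_iP^i_\pm(s),\qquad s\geq0.
\end{equation}
In particular, the ratios $r^1_-(s),\ldots,r^\ell_-(s)$ are comparable to each other, uniformly in $s$.

For $g\in\R^\ell$, let $e_g$ be a positive left eigenvector of $\diag(g)-Q$. From \eqref{ode},
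\begin{equation}\label{identity}
\frac{\mathrm{d}}{\mathrm{d}s}\log(e_g^\top P_\pm)=-\Lambda(g)-\sum_i\frac{e_{g,i}P^i_\pm}{e_g^\top P_\pm}\big(\gamma_\pm(i,r^i_\pm)-g_i\big).
\end{equation}
The weights in this sum add up to one, and they are bounded away from zero by \eqref{harnack}. For $g,g'\in\R^\ell$, write
\[
V_{g,g'}=\frac{e_{g'}^\top P_+}{e_g^\top P_-}.
\]
This function is comparable to each $r^i_-$.

\medskip
\emph{Proof of (a).} The off-diagonal entries of the Jacobian of $\mathcal H$ are the numbers $q_{ij}$ with $i\neq j$, zeros, and
\begin{equation}\label{jac}
\partial\mathcal H^i_\pm/\partial P^i_\mp=B_\pm\big(i,v_\pm(i,r^i_\pm)\big)\geq0.
\end{equation}
By the comparison theorem for cooperative systems, the flow of \eqref{ode} preserves the componentwise order. It is also positively homogeneous.

Let $\overline P(s)$ and $\underline P(s)$ be the largest and the smallest of the $2\ell$ components. The two properties of the flow give
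\[
\overline P(s+u)\leq\overline P(s)\overline P(u),\qquad\underline P(s+u)\geq\underline P(s)\underline P(u).
\]
By Fekete's lemma and \eqref{fk}, both $s^{-1}\log\overline P(s)$ and $s^{-1}\log\underline P(s)$ have finite limits.

Suppose that the limits agree. Then all components have a common rate $\lambda$. Use \eqref{identity} with $g=\gamma_\pm(\cdot,\infty)$ and with $g=\gamma_\pm(\cdot,0)$. Since $\gamma_\pm$ is nonincreasing in $r$, we obtain $\lambda\in I_+\cap I_-$, and (a) holds.

Suppose that the limits differ. By \eqref{harnack},
\[
|\log r^1_-|=\log(\overline P/\underline P)+O(1),
\]
and this grows linearly. By continuity, $\log r^1_-$ eventually has a constant sign. The system is symmetric in the roles of the two sides, so we may take this sign to be positive. Then $r^i_-\to\infty$ and $r^i_+\to0$ for all $i$. Apply \eqref{identity} to $P_-$ with $g=\gamma_-(\cdot,\infty)$, and to $P_+$ with $g=\gamma_+(\cdot,0)$. This gives $\lambda_-=\min I_-$ and $\lambda_+=\max I_+$. The linear growth of $\log r^1_-$ means that $\lambda_->\lambda_+$. So the intervals are disjoint, and the rates are their facing endpoints. This proves (a).

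\medskip
\emph{Proof of (b).} Since the interiors meet, $\min I_-<\max I_+$. Choose $r_0$ so large that $g=\gamma_-(\cdot,r_0)$ and $g'=\gamma_+(\cdot,1/r_0)$ satisfy $\Lambda(g)<\Lambda(g')$. Whenever $V_{g,g'}$ is large enough, all the ratios $r^i_-$ exceed $r_0$. At such times \eqref{identity} gives
\[
\frac{\mathrm{d}}{\mathrm{d}s}\log V_{g,g'}\leq\Lambda(g)-\Lambda(g')<0.
\]
Hence the $r^i_-$ are bounded above. By symmetry, so are the $r^i_+$. All $2\ell$ components of $P(s)$ are therefore comparable, uniformly in $s$.

Let $\mathcal J(s)$ be the Jacobian of $\mathcal H$ at $P(s)$. It is bounded. Both intervals have nonempty interior, so by Lemma \ref{local}(iv) there is, for each sign, a regime in which \eqref{jac} is positive for every finite ratio. As the ratios stay in a compact set, the off-diagonal part of $\mathcal J(s)$ dominates a fixed irreducible nonnegative matrix. Let $\Gamma(s',s)$ be the propagator of $\dot x=\mathcal J(s)x$. It is nonnegative for $s'\geq s$, and all entries of $\Gamma(s+1,s)$ are at least some $c>0$.

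Both $P$ and $\dot P$ solve this linear system, the first by Euler's identity for homogeneous functions and the second by differentiation. Index the $2\ell$ components by $a$ and $b$, and put $z^a=\dot P^a/P^a$. Then
\[
z^a(s')=\sum_b\frac{\Gamma_{ab}(s',s)P^b(s)}{P^a(s')}\,z^b(s),\qquad s'\geq s.
\]
The coefficients form a stochastic matrix. When $s'=s+1$, its entries are bounded away from zero uniformly in $s$. So the intervals $[\min_az^a(s),\max_az^a(s)]$ are nested and shrink geometrically. By (a), their common point is $-\lambda$.

Thus $\frac{\mathrm{d}}{\mathrm{d}s}\log(e^{\lambda s}P^a(s))=O(e^{-cs})$, and $e^{\lambda s}P(s)$ converges exponentially fast to a positive vector $P^*$. By homogeneity, $\mathcal H(P^*)=-\lambda P^*$. The feedback vectors converge by Lemma \ref{local}(i). Finally, suppose that $\mathcal H(P')=-\lambda'P'$ with $P'$ positive. Order preservation places $P(s)$ between two multiples of $e^{-\lambda's}P'$, so $\lambda'=\lambda$.

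\medskip
\emph{Proof of (c).} The process $-Y^*$ is a stochastic exponential. It can vanish only through a jump with $1\pm v_\pm^\top y=0$, which the hypothesis excludes. Hence $(\alpha_t,\sgn Y^*_t)$ is a time-inhomogeneous Markov chain on $2\ell$ states. The regime changes at the rates $q_{ij}$, and in state $(i,\pm)$ the sign flips at the rate $\phi^i_\pm(T-t)$, where
\[
\phi^i_\pm(s)=\nu\big(i,\{y:1\pm v_\pm(i,r^i_\pm(s))^\top y<0\}\big).
\]
Denote the generator by $\mathcal Q(T-t)$ and the law at time $t$ by $\chi_t$. Then
\[
\dot\chi_t=\chi_t\mathcal Q(T-t),\qquad\E[\mathcal N_T]=\int_0^T\chi_t\cdot\phi(T-t)\dd t.
\]
The map $v\mapsto\nu(i,\{y:1\pm v^\top y<0\})$ is finite and continuous, by dominated convergence and the hypothesis. It is positive exactly where $B_\pm(i,v)>0$.

Suppose that the interiors meet. By (b), $\phi(s)$ and $\mathcal Q(s)$ have limits $\phi^*$ and $\mathcal Q^*$. Each sign flips at a positive limiting rate in some regime, so $\mathcal Q^*$ is irreducible. The average $\bar\chi_T=T^{-1}\int_0^T\chi_t\dd t$ satisfies
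\[
\bar\chi_T\mathcal Q^*=T^{-1}(\chi_T-\chi_0)+o(1)\to0.
\]
So $\bar\chi_T$ converges to the invariant law $\chi^*$ of $\mathcal Q^*$, and $\E[\mathcal N_T]/T\to\chi^*\cdot\phi^*>0$.

Suppose that the interiors do not meet. If one interval is a single point, then the corresponding sign never flips, and $\mathcal N_T\leq1$. Otherwise we may assume, by symmetry, that $\max I_+\leq\min I_-$. Take $g=\gamma_-(\cdot,\infty)$ and $g'=\gamma_+(\cdot,0)$. Then \eqref{identity} gives
\[
\frac{\mathrm{d}}{\mathrm{d}s}\log V_{g,g'}\geq c\sum_i\big(\gamma_-(i,r^i_-)-\gamma_-(i,\infty)\big)\geq0.
\]
For some $i$, the function $\gamma_-(i,\cdot)$ is strictly decreasing. If the nondecreasing function $V_{g,g'}$ were bounded, the sum would be bounded away from zero, which is a contradiction. Hence $r^i_-\to\infty$ for all $i$.

By Lemma \ref{local}(iii), $\phi^i_-(s)\to0$. The expected number of upward crossings is therefore $o(T)$. Upward and downward crossings alternate, so $\E[\mathcal N_T]=o(T)$. \qed

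\section{Examples with explicit rates.}\label{sec:examples}

In this section $K=\R^m_+$. Assumption \ref{A1} remains in force.

\subsection{Case of constant coefficients.}

Take the example of \cite[Section 6.1]{SX}: one stock with $\mu>0$, and jumps of size $\beta>0$ at unit rate. Let $\Sigma=\sigma^2+\beta^2<\beta\mu$. Then $I_+=\{0\}$ and $v_-(\infty)=1/\beta$. Theorem \ref{lock} gives
\[
\lambda_-=\frac{2\mu}\beta-\frac\Sigma{\beta^2}<\frac{\mu^2}\Sigma.
\]
Ignoring the coupling gives the rate $\mu^2/\Sigma$, and so overstates the slope by an exponentially large factor. Here $v_+=0$, so the wealth is frozen after its first crossing. The repeated sign changes described for this example in \cite{SX} do not occur.

Repeated crossings do occur with two stocks. Let the first have premium $\mu$, and jumps uniform on $(0,\frac12)$ at unit rate. Put $\Sigma=\sigma^2+\frac1{12}$ and suppose that $\mu>2\Sigma$. Let the return of the second stock be an independent copy of the negative of the first return. By symmetry, $\gamma_+=\gamma_-$, $I_+=I_-$ and $P_+=P_-$. The feedback vectors are $v_-=(\mu/\Sigma,0)^\top$ and $v_+=(0,\mu/\Sigma)^\top$. Hence
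\[
\E[\mathcal N_T]=(1-2\Sigma/\mu)\,T.
\]

\subsection{Case of a bear regime.}

Take one stock and two regimes with $\mu(1)>0>\mu(2)$, under Assumption \ref{A2}. Suppose that all jumps are upward, and that they are unbounded in regime $1$. Then
\[
I_-=\big[0,\ \Lambda(\gamma_-(1,0),0)\big],\qquad I_+=\big\{\Lambda(0,\mu(2)^2/\Sigma(2))\big\}.
\]
Theorem \ref{lock} gives
\[
\lambda_-=\min\Big\{\Lambda\big(\gamma_-(1,0),0\big),\ \Lambda\big(0,\mu(2)^2/\Sigma(2)\big)\Big\}.
\]
For a mild bear regime the second term is the smaller one. The growth rate of the Sharpe ratio is then set by the speed at which the investor can lose an overshoot. Making the bear regime worse strictly raises this rate.

\subsection{Case of unbounded jumps and a general factor.}

Let Assumption \ref{A3} hold, and suppose that $\mu_i(\theta)\geq\delta$ for all $i$ and $\theta$.

\emph{Power tails.} Let upward jumps hit one stock at a time, with intensity $\zeta_i(\theta)\in[\delta,1/\delta]$ for stock $i$. Suppose that such a jump exceeds $y>0$ with probability $(1+y)^{-a}$, where $a>2$, as in Kou \cite{Ko}. All other jumps lie in $(-1,0]^m$. Integration gives
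\[
B_-(\theta,v)=\frac2{(a-1)(a-2)}\sum_i\zeta_i(\theta)\,v_i^a(1+v_i)^{2-a},\qquad v\in K.
\]
Put $\varepsilon=r^{-1/(a-1)}$. As $r\to\infty$, the concave functions $w\mapsto\varepsilon^{-1}h_-(\theta,\varepsilon w,r)$ converge to
\[
\sum_i\Big(2\mu_iw_i-\frac{2\zeta_iw_i^a}{(a-1)(a-2)}\Big),
\]
locally uniformly in $w$ and uniformly in $\theta$. The limit tends to $-\infty$ as $|w|\to\infty$, uniformly in $\theta$, so the maxima converge too. Therefore, uniformly in $\theta$,
\[
\gamma_-(\theta,r)\sim\frac{2(a-1)}a\sum_i\mu_i\Big(\frac{(a-1)(a-2)\mu_i}{a\,\zeta_i\,r}\Big)^{1/(a-1)}.
\]
In particular, $E_0$ is empty and \eqref{dom} holds. Formula \eqref{main} becomes
\[
S_T^2\sim\frac{(a-1)(a-2)}2\Big(\frac2a\Big)^a\bigg[\sum_{i=1}^m\int_E\Big(\frac{\mu_i^a}{\zeta_i}\Big)^{1/(a-1)}\mathrm{d}\varpi\bigg]^{a-1}T^{a-1}.
\]
The diffusion covariance and the downward jumps affect neither the exponent nor the constant.

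\emph{Lognormal tails.} Let $m=1$, and let the jumps have intensity $\zeta(\theta)\in[\delta,1/\delta]$. Suppose that $\log(1+y)$ has a fixed normal law with variance $\varsigma^2>0$, as in Merton \cite{Me}. Then $B_-(\theta,v)=\zeta(\theta)b(v)$, where $\log b(v)\sim-(\log v)^2/(2\varsigma^2)$ as $v\downarrow0$.

Let $w_r>0$ solve $rb(w_r)=w_r$. Since $b(v)/v^2$ is nondecreasing, we have, for $r\geq2$,
\[
h_-(\theta,xw_r,r)\geq(2\mu x-Cx^2)w_r\quad(0\leq x\leq1),\qquad h_-(\theta,xw_r,r)\leq(2\mu x-cx^2)w_r\quad(x\geq1).
\]
Together with $h_-(\theta,v,r)\leq2\mu v$, this gives $cw_r\leq\gamma_-(\theta,r)\leq Cw_r$, so \eqref{dom} holds. Moreover, $\log(1/w_r)\sim\varsigma\sqrt{2\log r}$, and hence $\log D(r)\sim\varsigma\sqrt{2\log r}$. Theorem \ref{average} yields
\[
\log S_T^2\sim\frac{(\log T)^2}{2\varsigma^2}.
\]

\end{document}
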